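# Thresholding least-squares inference without a beta-min condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much accuracy must be given up for inference after variable selection to be valid uniformly in the regression parameter. The model has a fixed design with $p<n$, normal errors of known variance, and $t$-statistics whose correlation matrix has eigenvalues bounded away from $0$ and $\infty$. The target is one prespecified coefficient of the selected model. Let $\gamma$ be the Bonferroni threshold. We consider all selection methods which, with a fixed probability above $1/2$, drop every zero coefficient and keep every coefficient of at least $2\gamma+L$ standard errors. For $0\le L\le c(\log p)^{1/2}$, the minimax mean squared error in the worst such design exceeds the oracle variance by a relative amount of exact order $\min\{(\log p)^{1/2},L^{-1},L^{-2}\}$. Thresholding least-squares with explicit bias corrections attains this rate. Thresholds drawn from a slowly widening band give intervals of oracle length and uniformly correct asymptotic coverage, with no first-order loss in selection. Fixed thresholds cost a worst-case factor of order $(\log p)^{1/4}$ in length. Lastly, with $q\to\infty$ non-zero coefficients and $\log p=O(q)$, uncorrected inference can be uniformly valid in all designs if and only if the selection is required to detect only coefficients much larger than $q^{1/2}$ standard errors.

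**MSC 2020 subject classifications:** Primary 62J05; secondary 62C20, 62F25.
**Keywords and phrases:** Regression models, thresholding least-squares, oracle property, post-selection inference, minimax rates.

**Contents**

1. Introduction
2. Thresholding least-squares
   - 2.1. Case $L>0$
   - 2.2. Case $L=0$
   - 2.3. Optimality among all selection methods
3. Naive inference

Appendix; References

## 1. Introduction

A statistician who selects variables and then reports a confidence interval would like to find the relevant variables, and also to lose nothing for having looked for them. The oracle property (Fan and Li, 2001; Zou, 2006) promises both. Giurcanu (2016) obtained it in high dimensions for the thresholding least-squares estimator (TLSE), which drops the variables with small $t$-statistics and refits. He proposed Bonferroni and Scheffé thresholds and justified normal and bootstrap inference after the refit. These results need a beta-min condition, which keeps all non-zero coefficients well above the threshold. Without such a condition the approximations are not uniform (Leeb and Pötscher, 2005, 2006). In this paper, we ask how much of the oracle property holds for every value of the parameter.

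Following Berk et al. (2013), we take as target the coefficient in the selected model. It equals the true coefficient whenever that model is correct. Their intervals are valid after any selection, but can be longer than the textbook interval by a factor of order $p^{1/2}$. Conditioning on the selection event (Lee et al., 2016) can give infinite expected length (Kivaranovic and Leeb, 2021). The textbook interval itself is valid when the selected set is nearly deterministic (Zhao, Witten and Shojaie, 2021), and needs only a small adjustment when the selection is sufficiently stable (Zrnic and Jordan, 2023).

Randomized selection, developed by Tian and Taylor (2018), shortens the intervals at the expense of the selection. Suppose that normal noise of variance $L^2$ is added to the $t$-statistics, as in Rasines and Young (2023) and Leiner et al. (2025). Then the variance of the estimate is multiplied by $1+L^{-2}$, and the Bonferroni threshold by $(1+L^2)^{1/2}$. Oracle length thus requires signals of larger order than $(\log p)^{1/2}$ standard errors.

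We show that this loss can be avoided, and we find the sharp trade-off. Assume normal errors, $p<n$ and a well-conditioned design, and fix one coefficient. A relative excess variance of order $L^{-2}$ can then be obtained by *adding* $L$ to the threshold. If $L$ grows slowly, the selection is to first order that of the TLSE, and the inference is that of the oracle, uniformly in the parameter. With no added margin, a second correction gives intervals longer than the oracle's by a factor of order $(\log p)^{1/4}$. In an explicit design, and for $L\le c(\log p)^{1/2}$, these rates cannot be improved by any pair of selection method and estimator. In a design of the same form, inference without a correction fails after every consistent selection method that detects coefficients of order $q^{1/2}$ standard errors, where $q\to\infty$ bounds the number of non-zero coefficients.

Several ingredients are borrowed. Corrections based on the selective likelihood appear in Tian and Taylor (2018) and Panigrahi and Taylor (2023). Our threshold law is suggested by the least informative density on an interval (Bickel, 1981). Chen et al. (2025) combined the identity of Stein (1981) with the sinc kernel to estimate sums over thresholded *independent* normal means, with a sharp logarithmic loss; see also Kim (2014) for the related lower bound for normal mixtures. Our least favorable design is a variant of one in Berk et al. (2013). What is new is the treatment of refitted coefficients under correlation, the uniform oracle property at the Bonferroni threshold, and the lower bounds over all selection methods.

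Section 2 gives the two corrections and their optimality, and Section 3 treats uncorrected inference. All proofs are collected in the Appendix.

## 2. Thresholding least-squares

Consider the linear regression model
$$Y=X\beta+\epsilon ,\tag{2.1}$$
where $X\in\mathbb R^{n\times p}$ is non-random and of rank $p$, with $2\le p<n$, and $\mathrm{var}(\epsilon)=\sigma^2I_n$. Let $J_\beta=\{k:\beta_k\ne0\}$. Let $\bar\beta$ be the least-squares estimator (LSE) and $\sigma_k$ the standard deviation of $\bar\beta_k$. Put
$$Z_k=\bar\beta_k/\sigma_k,\qquad \theta_k=\beta_k/\sigma_k,\qquad \xi=Z-\theta .$$
Let $R$ be the correlation matrix of $Z$, and let $Q=R^{-1}$. We use the following conditions.

**A.1** $\epsilon\sim N(0,\sigma^2I_n)$, and $\sigma$ is known.

**A.2** The eigenvalues of $R$ lie in $[\kappa^{-1},\kappa]$.

Condition A.2 holds with $\kappa$ equal to the condition number of $X^TX$. We write $C_\kappa$ for constants depending only on $\kappa$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

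Fix an index $j$. For a model $M\ni j$, let $\bar\beta_{j\cdot M}$ be the LSE of the $j$th coefficient in $M$. Denote its mean by $\beta_{j\cdot M}$ and its variance by $\sigma^2_{j\cdot M}$. This variance is the one an oracle would have who had chosen $M$ in advance.

Define $v(M)\in\mathbb R^p$ by $v(M)_M=Q_{MM}^{-1}(e_j)_M$ and $v(M)_k=0$ for $k\notin M$, so that $v(M)=0$ if $j\notin M$. The normal equations give, for $M\ni j$,
$$\bar\beta_{j\cdot M}=\sigma_j\,v(M)^TQZ,\qquad \sigma^2_{j\cdot M}/\sigma_j^2=v(M)^TQv(M)=v_j(M).\tag{2.2}$$
Under A.2, $\kappa^{-1}\le v_j(M)\le1$.

A *selector* is a set $\hat J$ computed from $Y$ and, possibly, independent randomization. Let $\chi_k=1\{k\in\hat J\}$. The *excess risk* of a selector and an estimator $\hat\beta_j$ is
$$\mathcal E(\hat J,\hat\beta_j)=\sup_{\beta\in\mathbb R^p}\mathrm E\Big[\chi_j\Big\{\frac{(\hat\beta_j-\beta_{j\cdot\hat J})^2}{\sigma^2_{j\cdot\hat J}}-1\Big\}\Big].$$
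We say that $\hat J$ has *resolution $\tau$ at level $\delta$* if, for all $\beta$,
$$\Pr\big(\{k:|\theta_k|\ge\tau\}\subseteq\hat J\subseteq J_\beta\big)\ge1-\delta .\tag{2.3}$$
This places no restriction on $\beta$. Coefficients below $\tau$ may be kept or dropped.

Lemma 2.1 shows that a refitted coefficient cannot be sensitive to many selection decisions at once. Put
$$b_k(M)=v_k(M\cup\{k\}),\qquad d_{kl}(M)=b_k(M\cup\{l\})-b_k(M\setminus\{l\}),\quad k\ne l .$$
Note that $v_k(\hat J)=\chi_kb_k(\hat J)$, that $b_k(\hat J)$ does not depend on $\chi_k$, and that $d_{kl}(\hat J)$ depends on neither $\chi_k$ nor $\chi_l$.

**Lemma 2.1.** *Under A.2, for every $M$,* $\ \sum_kb_k(M)^2+\sum_{k\ne l}d_{kl}(M)^2\le C_\kappa$.

### 2.1. Case $L>0$

Let $\gamma,L>0$. Let $U_1,\dots,U_p$ be independent of $Y$ and i.i.d. with density $(\pi/2)\sin(\pi u)$ on $[0,1]$. We select
$$\hat J=\{k:|Z_k|>\gamma+LU_k\}.\tag{2.4}$$
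Given $Z$, variable $k$ is kept with probability $w(Z_k)$, where
$$w(z)=\sin^2\Big(\frac\pi2\min\Big\{1,\frac{(|z|-\gamma)_+}{L}\Big\}\Big).$$
By the union bound, (2.4) has resolution $2\gamma+L$ at level $3p\bar\Phi(\gamma)$ under A.1. For $|z|>\gamma$, let $\psi=w'/w$, that is,
$$\psi(z)=\operatorname{sgn}(z)\,\frac\pi L\cot\frac{\pi(|z|-\gamma)}{2L}\quad\text{if }|z|<\gamma+L,$$
and $\psi(z)=0$ otherwise. The corrected TLSE is
$$\hat\beta_j=\bar\beta_{j\cdot\hat J}-\sigma_j\sum_{k\in\hat J}v_k(\hat J)\,\psi(Z_k).\tag{2.5}$$
It needs no more computation than the refit, because $\sigma_j\sigma_kv_k(M)$ is the $(j,k)$ entry of $\sigma^2(X_M^TX_M)^{-1}$. Let $T_j=(\hat\beta_j-\beta_{j\cdot\hat J})/\sigma_{j\cdot\hat J}$, and let $d_{TV}$ denote the total variation distance.

**Theorem 2.1.** *Suppose that A.1 holds, and let $\hat J$ and $\hat\beta_j$ be given by (2.4) and (2.5). Then (i) $\mathrm E(\hat\beta_j\mid\hat J=M)=\beta_{j\cdot M}$ for all $\beta$ and all $M\ni j$. If A.2 also holds, then (ii) $\mathcal E(\hat J,\hat\beta_j)\le C_\kappa\min\{L^{-1},L^{-2}\}$; and (iii)*
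$$\sup_\beta\mathrm E\big[\chi_j\,d_{TV}\{\mathscr L(T_j\mid\hat J),N(0,1)\}\big]\le C_\kappa\min\{L^{-1},L^{-2}\}.$$

These bounds do not involve $p$, $\gamma$ or the sparsity of $\beta$. Corollary 2.1 turns them into a uniform oracle property and allows $\sigma$ to be unknown. In it, $\sigma^2$ is replaced by the full-model estimator $\bar\sigma^2$ in (2.4), (2.5) and $\sigma_{j\cdot\hat J}$, and $\hat T_j$ is the resulting version of $T_j$.

**Corollary 2.1.** *Suppose that the errors are normal, A.2 holds with $\kappa$ fixed, $p\to\infty$ and $\limsup p/n<1$. Let $\gamma=(2\log p)^{1/2}$, $L\to\infty$ and $L=o(\gamma)$. Then:*

*(i) $\hat J$ has resolution $2\gamma+L$ at a level tending to $0$. If $\min_{k\in J_\beta}|\theta_k|\ge2\gamma+L$, then with probability tending to one the procedure coincides with least-squares on $J_\beta$.*

*(ii)* $\ \sup_{\beta\in\mathbb R^p}\mathrm E\big[\chi_j\sup_x|\Pr(\hat T_j\le x\mid\hat J)-\Phi(x)|\big]\to0$.

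Thus the interval of textbook length centered at $\hat\beta_j$ has uniformly correct asymptotic coverage. For orthogonal designs and unrestricted sparsity, the resolution $(2+o(1))(2\log p)^{1/2}$ is the best possible to first order (Butucea et al., 2018).

The guarantee concerns one prespecified $j$. To read it conditionally on $j\in\hat J$, the error must be divided by $\Pr(j\in\hat J)$. It is therefore uninformative for a variable that is almost never selected.

### 2.2. Case $L=0$

We now take the selector of the TLSE, $\hat J=\{k:|Z_k|>\gamma\}$. The selection probability is a step function, and we replace its derivative by a band-limited approximation. Let $\Lambda=(6\kappa\log p)^{1/2}$ and
$$K(z)=\frac{\sin\Lambda(z-\gamma)}{\pi(z-\gamma)}-\frac{\sin\Lambda(z+\gamma)}{\pi(z+\gamma)} .$$
Define
$$\hat\beta_j=\bar\beta_{j\cdot\hat J}-\sigma_j\sum_{k=1}^pb_k(\hat J)K(Z_k).\tag{2.6}$$
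The dropped variables now contribute to the correction as well.

**Theorem 2.2.** *Under A.1–A.2, for every $\gamma>0$, the estimator (2.6) satisfies $\mathcal E(\hat J,\hat\beta_j)\le C_\kappa(\log p)^{1/2}$.*

By Markov's inequality, the interval $\mathcal I=\hat\beta_j\pm C_\kappa\alpha^{-1/2}(\log p)^{1/4}\sigma_{j\cdot\hat J}$ satisfies
$$\sup_\beta\Pr\big(j\in\hat J,\ \beta_{j\cdot\hat J}\notin\mathcal I\big)\le\alpha .\tag{2.7}$$
This interval is conservative, and we have not optimized the constant.

### 2.3. Optimality among all selection methods

For $1\le m<p$, let $a=(4m)^{-1/2}$. Let $R^{(m)}$ have unit diagonal, entries $R_{1k}=R_{k1}=a$ for $2\le k\le m+1$, and zeros elsewhere. Its eigenvalues lie in $\{1/2,1,3/2\}$, so A.2 holds with $\kappa=2$. Any design with $X^TX$ proportional to $(R^{(m)})^{-1}$ has $R=R^{(m)}$. Put
$$r_p(L)=\min\{(\log p)^{1/2},L^{-1},L^{-2}\}.$$

**Theorem 2.3.** *Suppose that A.1 holds, $R=R^{(p-1)}$ and $j=1$. Fix $\delta\in(0,1/2)$ and define $\gamma$ by $3p\bar\Phi(\gamma)=\delta$.*

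*(i) There are $c,p_0>0$, depending only on $\delta$, with the following property. If $p\ge p_0$ and $0\le L\le c(\log p)^{1/2}$, then every selector with resolution $2\gamma+L$ at level $\delta$, and every estimator, satisfy $\mathcal E(\hat J,\hat\beta_1)\ge c\,r_p(L)$.*

*(ii) Let $0<\alpha<1/2-\delta$. There are $c,p_0>0$, depending only on $\alpha$ and $\delta$, with the following property. If $p\ge p_0$, then every selector with resolution $2\gamma$ at level $\delta$, and every interval satisfying (2.7), satisfy*
$$\sup_\beta\Pr\big(1\in\hat J,\ \mathrm{length}(\mathcal I)\ge c(\log p)^{1/4}\sigma_{1\cdot\hat J}\big)\ge1/2-\alpha-\delta .$$

No structure is imposed on the selector. It may be a penalized or Bayesian method, or an exhaustive search, and it may be randomized. Combining Theorem 2.3 with Theorem 2.1 for $L\ge(\log p)^{-1/2}$, and with Theorem 2.2 otherwise, gives our main result.

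**Corollary 2.2.** *Assume A.1 and let $\kappa\ge2$. With $\delta,\gamma,p,L$ as in Theorem 2.3(i),*
$$c\,r_p(L)\ \le\ \sup_{X,j}\ \inf_{\hat J,\hat\beta_j}\mathcal E(\hat J,\hat\beta_j)\ \le\ C_\kappa\,r_p(L).$$
*The supremum is over the designs satisfying A.2. The infimum is over all estimators and all selectors with resolution $2\gamma+L$ at level $\delta$.*

In this range, the minimax excess risk tends to zero if and only if $L\to\infty$.

## 3. Naive inference

We now ask whether the corrections can be omitted. Let
$$N_j=(\bar\beta_{j\cdot\hat J}-\beta_{j\cdot\hat J})/\sigma_{j\cdot\hat J}$$
be the uncorrected pivot. Let $\Theta_q$ be the set of vectors with at most $q$ non-zero components. Part (i) below needs neither normality nor A.2.

**Theorem 3.1.** *(i) In model (2.1), with $\mathrm E(\epsilon)=0$ and $\sigma$ known, let $\hat J$ be given by (2.4) and let $J^\circ=\{k:|\theta_k|>\gamma+LU_k\}$. Then*
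$$d_{TV}\{\mathscr L(\hat J,\epsilon),\mathscr L(J^\circ,\epsilon)\}\le\frac{\pi p^{1/2}}{2L}.$$
*If A.1 holds, $\beta\in\Theta_q$ and $\gamma\ge(2\log p)^{1/2}$, then $p$ may be replaced by $q+1$ in this bound.*

*(ii) Suppose that A.1 holds, $R=R^{(q-1)}$ and $q\to\infty$. Let $\hat J$ be any selector satisfying (2.3) on $\Theta_q$, with $\delta\to0$ and $0<\tau=O(q^{1/2})$. Then*
$$\liminf\ \sup_{\beta\in\Theta_q}\sup_x\big|\Pr(1\in\hat J,N_1\le x)-\Pr(1\in\hat J)\Phi(x)\big|>0 .$$
*If $\tau=o(q^{1/2})$, then* $\ \sup_{\beta\in\Theta_q}\Pr\big(1\in\hat J,\ N_1\ge q^{1/2}/(12+6\tau)\big)\to1$.

The set $J^\circ$ is independent of $\epsilon$. So when the bound in (i) tends to zero, any procedure that is uniformly valid in fixed submodels stays valid after selection. This applies to $t$-intervals, $F$-tests and the residual-bootstrap.

Suppose that A.1 holds, $q\to\infty$ and $\log p=O(q)$. If $\tau/q^{1/2}\to\infty$, we may take $\gamma=(2\log p)^{1/2}$ and $L=\tau-2\gamma$ in (i). Together with (ii), this shows that consistent selection at resolution $\tau$ is compatible with uniformly valid naive inference in every design *if and only if* $\tau/q^{1/2}\to\infty$.

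This gives a meaning to the two thresholds of Giurcanu (2016). When $q$ is of order $p$, the Scheffé scale $p^{1/2}$ is the boundary beyond which selection can be ignored. At the Bonferroni scale, textbook intervals can have worst-case coverage tending to zero, and Corollary 2.1 repairs them without lengthening them.

## Appendix

Throughout, $\eta=Q\xi$, and $C$ denotes an absolute constant. Under A.1, the conditional law of $Z_k$ given $Z_{-k}$ is normal with variance $1/Q_{kk}$, and its density $f$ satisfies $-f'(Z_k)/f(Z_k)=\eta_k$.

**Proof of Lemma 2.1.** All principal submatrices of $Q$, and their Schur complements, have eigenvalues in $[\kappa^{-1},\kappa]$. Let $y(M)=e_j-Qv(M)$. Then $\|v(M)\|\le\kappa$ and $\|y(M)\|\le1+\kappa^2$. For $k\in M$ we have $b_k(M)=v_k(M)$. For $k\notin M$, block inversion gives
$$b_k(M)=y_k(M)/(Q_{kk}-Q_{kM}Q_{MM}^{-1}Q_{Mk}).$$
This bounds the first sum.

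Fix $k\ne l$ and let $N=M\setminus\{k,l\}$. Let $S$ be the $2\times2$ Schur complement of $Q_{NN}$ in the principal submatrix indexed by $N\cup\{k,l\}$. Put $(x_k,x_l)^T=S^{-1}(y_k(N),y_l(N))^T$. Then
$$b_k(N\cup\{l\})=x_k,\qquad b_k(N)=y_k(N)/S_{kk}=x_k+S_{kl}x_l/S_{kk},$$
and the same holds with $k$ and $l$ exchanged. Hence $d_{kl}=-S_{kl}x_l/S_{kk}$.

According as both, one or neither of $k,l$ lie in $M$, the vector $(b_k(M),b_l(M))^T$ equals $x$, a unit triangular transform of $x$ with bounded entries, or $\mathrm{diag}(S)^{-1}Sx$. In each case $\|x\|^2\le C_\kappa\{b_k(M)^2+b_l(M)^2\}$.

With $D=M^c$, let
$$\Gamma=\begin{pmatrix}Q_{MM}^{-1}&Q_{MM}^{-1}Q_{MD}\\ Q_{DM}Q_{MM}^{-1}&Q_{DD}-Q_{DM}Q_{MM}^{-1}Q_{MD}\end{pmatrix}.$$
This matrix is symmetric, with spectral norm at most $C_\kappa$. Its entry $\Gamma_{kl}$ equals $-S_{kl}/\det S$ if $k,l\in M$, equals $S_{kl}/S_{kk}$ if only $k\in M$, and equals $S_{kl}$ if $k,l\in D$. Thus $|S_{kl}|\le C_\kappa|\Gamma_{kl}|$, and
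$$\sum_{k\ne l}d_{kl}^2\le C_\kappa\sum_{k,l}\Gamma_{kl}^2(b_k^2+b_l^2)\le C_\kappa\sum_kb_k^2\le C_\kappa.\qquad\square$$

**Proof of Theorem 2.1.** Fix $M\ni j$ and write $v=v(M)$. Given $\hat J=M$, the density of $Z$ is proportional to
$$\exp\{-(z-\theta)^TQ(z-\theta)/2\}\prod_{k\in M}w(z_k)\prod_{k\notin M}\{1-w(z_k)\}.$$
For $k\in M$, its logarithmic derivative in $z_k$ is $-\{\eta_k-\psi(z_k)\}$. By (2.2),
$$T_j=v_j^{-1/2}\sum_{k\in M}v_k\{\eta_k-\psi(Z_k)\}.$$
Let $h=-\psi'\ge0$. Direct calculation gives
$$wh=\frac{\pi^2}{2L^2}1\{\gamma<|z|<\gamma+L\},\qquad w\psi^2\le\frac{\pi^2}{L^2}.\tag{A.1}$$

Let $F$ be continuously differentiable with bounded derivative. Integrate by parts in each $z_k$, $k\in M$. There are no boundary terms, because $\psi$ is continuous on $\{|z|>\gamma\}$ and both $w$ and $w\psi$ vanish as $|z|\downarrow\gamma$. All terms are integrable by (A.1). Since $v^TQv=v_j$, we obtain
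$$\mathrm E\{T_jF(T_j)\mid\hat J=M\}=\mathrm E\{F'(T_j)(1+V)\mid\hat J=M\},\qquad V=v_j^{-1}\sum_{k\in M}v_k^2h(Z_k).\tag{A.2}$$
Taking $F=1$ proves (i). Taking $F(x)=x$ gives $\mathrm E(T_j^2\mid\hat J)-1=\mathrm E(V\mid\hat J)$.

For continuous $u:\mathbb R\to[0,1]$, the equation $F'(x)-xF(x)=u(x)-\int u\varphi$ has a solution with $|F'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Hence (A.2) bounds the total variation distance in (iii) by $2\mathrm E(V\mid\hat J)$.

It remains to bound $\mathrm E(\chi_jV)$. Since $b_k=b_k(\hat J)$ is a function of $(Z_{-k},U_{-k})$, integrating over $U_k$ gives
$$\mathrm E(\chi_jV)\le\kappa\sum_k\mathrm E\{b_k^2\chi_kh(Z_k)\}=\frac{\kappa\pi^2}{2L^2}\sum_k\mathrm E\big[b_k^2\Pr(\gamma<|Z_k|<\gamma+L\mid Z_{-k})\big].$$
The conditional probability is at most $\min\{1,\kappa^{1/2}L\}$. Lemma 2.1 now gives (ii) and (iii). $\square$

**Proof of Corollary 2.1.** Let $\varsigma=\bar\sigma/\sigma$. It is independent of $Z$, its law does not depend on $\beta$, and $\varsigma=1+O_P(p^{-1/2})$. Given $\varsigma$, the selector is (2.4) with parameters $(\varsigma\gamma,\varsigma L)$. These differ from $(\gamma,L)$ by $o_P(1/\gamma)$.

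Since $p\bar\Phi(\gamma-o(1/\gamma))\to0$, two statements hold with probability tending to one, uniformly in $\beta$. First, $|Z_k|\le\varsigma\gamma$ whenever $\theta_k=0$. Second, $|Z_k|>\varsigma(\gamma+L)$ whenever $|\theta_k|\ge2\gamma+L$. This proves (i), because $\psi$ vanishes above the band.

Let $\psi_\varsigma(z)=\psi(z/\varsigma)/\varsigma$, and let $T_j$ be the pivot of Theorem 2.1 for the parameters $(\varsigma\gamma,\varsigma L)$. Then
$$\varsigma\hat T_j=T_j-(\varsigma^2-1)v_j^{-1/2}\sum_{k\in\hat J}v_k\psi_\varsigma(Z_k).$$
By the Cauchy–Schwarz inequality and (A.1), the sum has conditional second moment at most $\kappa^2\pi^2p/(\varsigma L)^2$, given $\varsigma$. So the last term is $O_P(1/L)$, and $\chi_j(\hat T_j-T_j)\to0$ in probability, uniformly in $\beta$.

Apply Theorem 2.1(iii) given $\varsigma$, and average over $\varsigma$. For every $x>0$, the expectation in (ii) is then at most $o(1)+\Pr(\chi_j|\hat T_j-T_j|>x)+x$. This proves (ii). $\square$

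**Proof of Theorem 2.2.** Let $G_k=\chi_k\eta_k-K(Z_k)$ and $W=\sum_kb_kG_k$. On $\{j\in\hat J\}$ we have $\hat\beta_j-\beta_{j\cdot\hat J}=\sigma_jW$. It therefore suffices to prove $\mathrm EW^2\le C_\kappa\Lambda$. In this proof, implied constants depend only on $\kappa$.

Let $f$ be the conditional density of $Z_k$ given $Z_{-k}$. Let $f_\Lambda$ be its convolution with $\sin(\Lambda z)/(\pi z)$, which removes the frequencies above $\Lambda$. The Fourier transform of $f$ has modulus at most $\exp\{-\omega^2/(2\kappa)\}$. Hence $f-f_\Lambda$ and $f'-f'_\Lambda$ are uniformly $O(p^{-3})$. Using $\eta_kf=-f'$ and $\eta_k^2f=f''+Q_{kk}f$, we obtain
$$\mathrm E(G_k\mid Z_{-k})=(f-f_\Lambda)(\gamma)-(f-f_\Lambda)(-\gamma)=O(p^{-3}),$$
$$\mathrm E(G_k\eta_k\mid Z_{-k})=Q_{kk}\mathrm E(\chi_k\mid Z_{-k})+O(p^{-3}).\tag{A.3}$$
Since $\int K^2\le4\Lambda/\pi$ and $f\le\kappa^{1/2}$, we also have
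$$\mathrm E(G_k^2\mid Z_{-k})=O(\Lambda).\tag{A.4}$$

Let $l\ne k$, and let $F$ be either $G_l$ or $\chi_lG_l$. The difference $\eta_l-Q_{kl}\eta_k/Q_{kk}$ does not involve $Z_k$. Thus $F=\chi_lQ_{kl}\eta_k/Q_{kk}+F_0$, where $F_0$ is a function of $Z_{-k}$ with $\mathrm E|F_0|=O(\Lambda)$. By (A.3), for every function $B=O(1)$ of the coordinates other than $k$ and $l$,
$$\mathrm E(BG_kF)=Q_{kl}\mathrm E(B\chi_k\chi_l)+O(\Lambda p^{-3}).\tag{A.5}$$

Write $b_k=\alpha_k+d_{kl}\chi_l$ and $b_l=\alpha_l+d_{lk}\chi_k$. The four coefficients are bounded functions of the coordinates other than $k$ and $l$. Expand
$$b_kb_lG_kG_l=(\alpha_kG_l+d_{kl}\chi_lG_l)(\alpha_lG_k+d_{lk}\chi_kG_k).$$
Formula (A.5), with $k$ and $l$ exchanged where needed, applies to three of the four terms. With $v=v(\hat J)$, it gives
$$\mathrm E(b_kb_lG_kG_l)=Q_{kl}\mathrm E(v_kv_l)+\mathrm E\{d_{kl}d_{lk}\chi_k\chi_l(G_kG_l-Q_{kl})\}+O(\Lambda p^{-3}).$$
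By (A.4) and the conditional Cauchy–Schwarz inequality, the second term is $O(\Lambda)\,\mathrm E(d_{kl}^2+d_{lk}^2)$. Moreover $\sum_{k\ne l}Q_{kl}v_kv_l\le v^TQv\le1$. Adding the diagonal terms, which are bounded by (A.4), yields
$$\mathrm EW^2\le1+O(\Lambda)\,\mathrm E\Big(\sum_kb_k^2+\sum_{k\ne l}d_{kl}^2\Big)+O(\Lambda/p).$$
Lemma 2.1 completes the proof. $\square$

The lower bounds use the following description of the design $R^{(m)}$. Put
$$Z_0=Z_1-a\sum_{k=2}^{m+1}Z_k,\qquad\nu=\theta_1-a\sum_{k=2}^{m+1}\theta_k .$$
Then $Z_0\sim N(\nu,3/4)$ and $Z_2,\dots,Z_p$ are independent. For $M\ni1$, let $M'=M\cap\{2,\dots,m+1\}$. The vector $u=Qv(M)$ satisfies $u_M=(e_1)_M$ and $(Ru)_k=0$ for $k\notin M$. Solving for $u$ and using (2.2) gives
$$\frac{\bar\beta_{1\cdot M}}{\sigma_1}=Z_0+a\sum_{k\in M'}Z_k,\qquad\frac{\beta_{1\cdot M}}{\sigma_1}=\nu+a\sum_{k\in M'}\theta_k,\qquad v_1(M)=\frac34+a^2|M'|\le1.\tag{A.6}$$

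In both lower bounds, $\nu$ has the prior $N(B^2,B^2)$, independently of $\theta_2,\dots,\theta_p$. The constant $B$ is chosen last, as large as needed. As $B\to\infty$, we have $\Pr(\theta_1\ge\tau)\to1$, the posterior variance of $\nu$ increases to $3/4$, and the posterior mean of $Z_0-\nu$ tends to $0$ in probability.

We write $\mathcal Y$ for the data together with any randomization. The residuals and the randomization carry no information on $\theta$.

**Proof of Theorem 2.3.** Let $m=p-1$ and $\tau=2\gamma+L$. Let $t_*=(1-2\delta)/8$ for part (i), and $t_*=(1-2\alpha-2\delta)/8$ for part (ii). Let $A\ge2$ be a large constant depending only on $\delta$ and $t_*$, and assume $L\le\gamma/A^6$. Note that $\gamma/(2\log p)^{1/2}\to1$. Put
$$\ell=A^3\max\{L,1/\gamma\},\qquad s=A\max\{1,\ell\},\qquad t_0=t_*\{s/(\ell m)\}^{1/2}.$$
For large $p$,
$$\ell\le\gamma/A^3,\qquad A\le s/\ell\le A\gamma,\qquad s^2/(\ell\gamma)\le1/A .\tag{A.7}$$
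All $o(1)$ terms below are uniform in $L$ and in the selector.

*Step 1: the prior.* Let
$$F(x)=\frac{2(1-\cos x)}{x^2}=\int_0^12(1-u)\cos(ux)\,du .$$
Then $0\le F\le F(0)=1$, $\int F=2\pi$, $|F'(x)|\le C/(1+x^2)$ and $|F''|\le1$.

Let $g_0$ be the $N(\tau/2,s^2-1)$ density and $f_0$ the $N(\tau/2,s^2)$ density. Put $H(z)=F((z-\tau/2)/\ell)-\bar F$, where the constant $\bar F$ makes $\int Hf_0=0$. With $\rho=1-s^{-2}$, define
$$\tilde H(\theta)=\int_0^12(1-u)\exp\Big(\frac{u^2}{2\rho\ell^2}\Big)\cos\frac{u(\theta-\tau/2)}{\rho\ell}\,du-\bar F .$$
If $\theta_k\sim g_0$, then $\theta_k-\tau/2$ given $Z_k$ is $N(\rho(Z_k-\tau/2),\rho)$. Hence $\mathrm E\{\tilde H(\theta_k)\mid Z_k\}=H(Z_k)$.

For large $p$, $|\tilde H|\le1+\exp(\ell^{-2})\le1+p^{1/4}$, so $t_0\sup|\tilde H|\to0$. Thus $g_t=g_0(1+t\tilde H)$ is a density for $t=\pm t_0$. The corresponding marginal density of $Z_k$ is $f_t=f_0(1+tH)$.

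Draw $t=\pm t_0$ with equal probabilities. Given $t$, draw $\theta_2,\dots,\theta_p$ independently. Each equals $0$ with probability $s^{-2}$, equals $\tau$ with probability $s^{-2}$, and is otherwise drawn from $g_t$. In the last case we call the index *diffuse*. Let $\mathcal G$ be generated by $\mathcal Y$ and the types of all indices. We will let the estimator use $\mathcal G$, while the selector uses only $\mathcal Y$.

*Step 2: the sign of $t$ cannot be learned.* For one index, the chi-squared divergence of the law of its type and $Z_k$ from the same law at $t=0$ is at most
$$t_0^2\int H^2f_0\le(2\pi)^{1/2}t_0^2\ell/s=(2\pi)^{1/2}t_*^2/m .$$
Let $\varpi=\Pr(t=t_0\mid\mathcal G)$. Then $\mathrm E|2\varpi-1|$ is the total variation distance between the two laws of $\mathcal G$. Hence
$$\mathrm E|2\varpi-1|\le\{\exp((2\pi)^{1/2}t_*^2)-1\}^{1/2}\le2t_* .\tag{A.8}$$

*Step 3: the sign of $t$ moves the target, for every selector.* For a diffuse index, the posterior mean of $\theta_k$ given $t$ is $Z_k+(\log f_t)'(Z_k)$, and its posterior variance is $1+(\log f_t)''(Z_k)$ (see, e.g., Efron, 2011). By (A.6), on $\{1\in\hat J\}$ the two conditional means of $\beta_{1\cdot\hat J}/\sigma_1$ given $(\mathcal G,t)$ differ by
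$$\Delta=a\Big|\sum_{k\in\hat J,\ \text{diffuse}}D(Z_k)\Big|,\qquad D=\frac{2t_0H'}{1-t_0^2H^2}.$$
We compare this sum with the sum $S$ of $D(Z_k)$ over the diffuse indices with $Z_k>\tau/2$. Given $t$,
$$\mathrm E(-S\mid t)=(1-2s^{-2})\frac{2mt_0}{s}\Big\{-\int_0^\infty F'(x)\varphi(\ell x/s)\,dx+O(t_0)\Big\}.$$
Since $\ell/s\le1/A$, the expression in braces approaches $\varphi(0)$ as $A$ and $p$ grow. So this mean is at least $0.75\,mt_0/s$ for large $A$ and $p$. The conditional variance is at most $Cmt_0^2/(\ell s)$. By Chebyshev's inequality and (A.7),
$$\Pr\{-S\ge mt_0/(2s)\}=1-o(1).\tag{A.9}$$

The two sums differ only through diffuse indices of three kinds:

- (a) $Z_k\notin[-\gamma,\gamma]\cup[\tau-\gamma,\tau+\gamma]$;
- (b) $k\in\hat J$ and $|Z_k|\le\gamma$;
- (c) $k\notin\hat J$ and $|Z_k-\tau|\le\gamma$.

In case (a), $|Z_k-\tau/2|$ is less than $L/2$ or greater than $2\gamma$. So the sum of $|D(Z_k)|$ over these indices has mean at most
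$$C\frac{mt_0}{s}\Big(\frac L\ell+\frac\ell\gamma\Big)\le\frac{Cmt_0}{A^3s}.$$

For (b) and (c) we use the resolution. Let $\pi_0(Z_k)$ and $\pi_\tau(Z_k)$ be the probabilities of $\theta_k=0$ and $\theta_k=\tau$ given $(\mathcal Y,t)$. Put
$$\Xi=\sum_{k\ge2}\{\chi_k\pi_0(Z_k)+(1-\chi_k)\pi_\tau(Z_k)\}.$$
Given $(\mathcal Y,t)$, the $\theta_k$, $k\ge 2$, are independent. So the conditional probability that no zero is kept and no $\tau$ is dropped is at most $e^{-\Xi}$. Since $(1-e^{-1})^{-1}<2$, condition (2.3) implies, for large $B$,
$$\Pr(1\notin\hat J\text{ or }\Xi>1)\le2\delta .\tag{A.10}$$

If $|Z_k|\le\gamma$, the conditional probability that $k$ is diffuse, divided by $\pi_0(Z_k)$, is at most
$$s^2f_t(Z_k)/\varphi(Z_k)\le s/\varphi(\gamma)\le3ps/(\gamma\delta).$$
Here we used $\varphi(\gamma)\ge\gamma\bar\Phi(\gamma)$. The same bound holds with $\pi_\tau$ when $|Z_k-\tau|\le\gamma$. Also $|D|\le Ct_0/\ell$. Hence, given $(\mathcal Y,t)$, the sum of $|D(Z_k)|$ over the indices in (b) and (c) has mean at most
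$$C\,\Xi\,\frac{t_0ps}{\ell\gamma\delta}\le\frac{C\,\Xi}{A\delta}\cdot\frac{mt_0}{s},$$
by (A.7).

Let $\Delta_0=amt_0/(4s)=t_*/\{8(s\ell)^{1/2}\}$ and $E=\{1\in\hat J,\ \Delta\ge\Delta_0\}$. Markov's inequality, (A.9) and (A.10) give, for large $A$,
$$\Pr(E)\ge1-2\delta-C/(A\delta)-o(1)\ge1-2\delta-t_*-o(1).\tag{A.11}$$

*Step 4: conclusion.* On $\{1\in\hat J\}$, the variance of $\beta_{1\cdot\hat J}/\sigma_1$ given $\mathcal G$ equals its mean conditional variance given $(\mathcal G,t)$, plus $\varpi(1-\varpi)\Delta^2$.

Given $(\mathcal G,t)$, a diffuse $\theta_k$ has variance $1-s^{-2}+O(t_0\ell^{-2})$. The other $\theta_k$ have variance zero, and their expected number is $2ms^{-2}$. By (A.6), for large $B$, the first term divided by $v_1(\hat J)$ therefore falls short of $1$ by at most
$$2s^{-2}+Ct_0\ell^{-2}\le\{2/A+o(1)\}/(s\ell)$$
in expectation. Further, $\varpi(1-\varpi)\ge(1-|2\varpi-1|)/4$ and $v_1\le1$. The supremum over $\beta$ is at least the prior average. So (A.8) and (A.11) give
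$$\mathcal E(\hat J,\hat\beta_1)\ge\frac{\Pr(E)-2t_*}{4}\Delta_0^2-\frac{2/A+o(1)}{s\ell}\ge\frac1{s\ell}\Big\{\frac{t_*^3}{64}-\frac2A-o(1)\Big\}.$$
Choose $A\ge512/t_*^3$. Since $1/(s\ell)\ge A^{-7}\min\{\gamma,L^{-1},L^{-2}\}$, part (i) follows.

For (ii), take $L=0$. Then $\Delta_0$ is a constant multiple of $\gamma^{1/2}$. On $E$, the posterior law of $\beta_{1\cdot\hat J}/\sigma_1$ is a mixture of two laws with variances at most $2$ and means at least $\Delta_0$ apart.

Let $E'$ be the event that $1\in\hat J$ and $\mathcal I$ has length at least $\sigma_1\Delta_0/2$. On $E\setminus E'$, the interval $\mathcal I/\sigma_1$ is at distance at least $\Delta_0/4$ from one of the two means. By Chebyshev's inequality, it misses the target with posterior probability at least $(1-o(1))\min\{\varpi,1-\varpi\}$. By (2.7) and (A.8),
$$2\alpha\ge\Pr(E)-\Pr(E')-2t_*-o(1).$$
With (A.11), this gives $\Pr(E')\ge4t_*=1/2-\alpha-\delta$ for large $p$. Since $\sigma_1\ge\sigma_{1\cdot\hat J}$, part (ii) follows. $\square$

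**Proof of Theorem 3.1.** To prove (i), write $w=\sin^2\phi$ with $0\le\phi\le\pi/2$. The function $\phi$ is Lipschitz with constant $\pi/(2L)$.

Given $\epsilon$, the indicators of $\hat J$ and of $J^\circ$ have product Bernoulli laws. Their Hellinger affinity is $\prod_k\cos u_k$, where $u_k=\phi(Z_k)-\phi(\theta_k)$. Their total variation distance is thus at most
$$\Big(1-\prod_k\cos^2u_k\Big)^{1/2}\le\Big(\sum_ku_k^2\Big)^{1/2}.$$
Since $\mathrm Eu_k^2\le\pi^2/(4L^2)$, Jensen's inequality gives the first bound.

If $\theta_k=0$, then $|u_k|\le\pi(|\xi_k|-\gamma)_+/(2L)$. Under A.1, $\mathrm E(|\xi_k|-\gamma)_+^2\le e^{-\gamma^2/2}\le1/p$. This gives the second bound.

To prove (ii), let $m=q-1$, $\lambda=1/(2+\tau)$ and $\theta_k=0$ for $k>q$. Draw $\theta_2,\dots,\theta_q$ independently from the law with mass $\lambda$ at each of $0$ and $\tau$, and density $\lambda$ on $(0,\tau)$. All sums below run over $2\le k\le q$. The marginal density of $Z_k$ is
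$$f(z)=\lambda\{\varphi(z)+\varphi(z-\tau)+\Phi(z)-\Phi(z-\tau)\}.$$
Therefore
$$\mathrm E(\xi_k\mid\mathcal Y)=-\frac{f'(Z_k)}{f(Z_k)}=\mathrm E(\zeta_k\mid\mathcal Y),\qquad\zeta_k=(\xi_k-1)1\{\theta_k=0\}+(\xi_k+1)1\{\theta_k=\tau\}.$$
The intermediate coefficients, on which the selector is free, do not appear in $\zeta_k$.

On the event in (2.3), $\sum_k\chi_k\zeta_k$ equals $W=\sum_k(\xi_k+1)1\{\theta_k=\tau\}$. This variable has mean $m\lambda\to\infty$ and variance at most $2m\lambda$. Off that event, the two differ by at most $\sum_k|\zeta_k|$, whose $L_2$ norm is at most $4m\lambda+2(m\lambda)^{1/2}$. By the Cauchy–Schwarz inequality and $\delta\to0$,
$$\mathrm E\Big|\sum_k\chi_k\zeta_k-m\lambda\Big|=o(m\lambda).$$
Since $\hat J$ is $\mathcal Y$-measurable, it follows that $\mathrm E(\sum_k\chi_k\xi_k\mid\mathcal Y)=m\lambda(1+o_P(1))$. Also, by Chebyshev's inequality,
$$\sum_k\mathrm{var}(\xi_k\mid\mathcal Y)\le\sum_k\mathrm E(\xi_k^2\mid Z_k)=m(1+o_P(1)).$$

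Let $B$ grow fast enough, and put $\mu_q=q^{1/2}/(6+3\tau)$. By (A.6), with probability tending to one,
$$1\in\hat J,\qquad\mathrm E(N_1\mid\mathcal Y)\ge\mu_q,\qquad\mathrm{var}(N_1\mid\mathcal Y)\le2 .\tag{A.12}$$
If $\tau=o(q^{1/2})$, then $\mu_q\to\infty$. Chebyshev's inequality gives $\Pr(1\in\hat J,N_1\ge\mu_q/2)\to1$ under the prior, which proves the last assertion.

In general, $\mu_q\ge\mu$ for some $\mu\in(0,1]$ and all large $q$. Let $u(x)$ be $x$ truncated to $[-2/\mu,2/\mu]$. This function is nondecreasing and satisfies $u(x)\ge x-\mu x^2/8$. On (A.12), we compare $N_1$ with the variable $N_1-\mathrm E(N_1\mid\mathcal Y)+\mu\le N_1$ and obtain
$$\mathrm E\{u(N_1)\mid\mathcal Y\}\ge\mu-\mu(\mu^2+2)/8\ge\mu/2 .$$
Since $u$ is bounded and continuous and $\int u\varphi=0$, no subsequence of the laws of $N_1$ under the prior converges to $N(0,1)$. The prior is supported on $\Theta_q$, so the first assertion follows. $\square$
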